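# Optimal Pilot Overhead for Stable Estimation of Doubly Sparse Time-Varying Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the order of the pilot and guard overhead needed for stable estimation of on-grid linear time-varying (LTV) channels that are sparse in both delay and Doppler. For spreads of order $K$ and $s$ active paths on average, Benzine, Bemani, Ksairi and Slock obtained an overhead of order $(K+s)\log^2K\log\log K$ with affine frequency division multiplexing (AFDM). For their Type-2 channels with power-law sparsity levels, the optimum over all waveforms with interference-free pilots is shown here to be $\Theta(K+s\log K)$. When $s\ll K$, a constant number of chirps of different rates attains it. The optimum for AFDM with a single chirp rate is also determined, and it has strictly larger order unless $s\gg K$. Finally, randomness of the support is shown to be essential: no waveform satisfies the hierarchical restricted isometry property with overhead $K(\log K)^{O(1)}$.

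## I. Introduction

Pilots sent over a time-varying channel must be shielded from the data by guard samples, and these can occupy much of a frame. When few delays and Doppler shifts are active, a smaller cost should be possible. Two questions follow: 1) how small can the overhead be if the estimate is to be stable under noise, and 2) which waveforms reach that limit?

AFDM [2] transmits on chirps that share one rate. Benzine et al. [1], building on [3], analyzed it on doubly sparse channels through the hierarchical restricted isometry property (HiRIP) [4]. Their main result [1, Theorem 2] uses on the order of $\log^2K\log\log K$ pilots, each with a guard of order $K+s$. Later work treats unknown sparsity levels [5]. We know of no smaller overhead guarantee for this problem, and of no matching lower bound.

The analysis in [1] reduces to partial Fourier matrices. In dimension $n$, these are now known to have restricted isometry of order $k$ with $O(k\log(2k)\log(2en/k))$ rows [6]. Noiseless recovery on random supports at a fixed sampling fraction is treated in [7]. Retuning the argument of [1] with [6] would give overheads of order $K\log K$, $K\log^2K$ and $s\log K\log\log K$ in the three regimes of Table I. Our bounds are smaller in all three. In the first two, no improvement of the Fourier estimates could reach them, because the obstruction is the single chirp rate.

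Combining chirp rates is an established idea. Fish and Gurevich [8] locate paths by intersecting the lines produced by two or three chirps, and Harms, Bajwa and Calderbank [9] identify LTV systems from a diverse set of chirp pulses. These works do not consider guard overhead. We show that boundedly many rates give a noise constant independent of the number of paths, at the optimal overhead.

### Contributions

1. The optimal overhead is determined up to constant factors, both over all waveforms and for single-rate AFDM. This is the main result (Theorem 5 and Table I).
2. For $s\ll K$, a constant number of chirps is shown to suffice. This removes every logarithm from the bound of [1].
3. Deterministic single-rate pilot patterns of optimal size are constructed. They come with an estimator that needs no knowledge of the sparsity levels.
4. A waveform-independent lower bound is proved for the HiRIP. It shows that [1, Theorem 2] can hold only as a statement about typical supports.

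**Table I.** Order of the overhead when $s\asymp K^\kappa$.

| | $\kappa<1$ | $\kappa=1$ | $\kappa>1$ |
|---|---|---|---|
| Bound from [1, Theorem 2] | $K\log^2K\log\log K$ | $K\log^2K\log\log K$ | $s\log^2K\log\log K$ |
| Optimum, single-rate AFDM | $K\log K$ | $K\log^2K/\log\log K$ | $s\log K$ |
| Optimum, all waveforms | $K$ | $K\log K$ | $s\log K$ |

### Outlines

Section II sets up the model and the recovery criterion. Section III gives the estimator and the pilot designs. Section IV gives the lower bounds and the main theorem. The longer proofs are in the appendices.

### Notations

We write $\mathsf e(x)=e^{\imath2\pi x}$, and $[a..b]$ for an integer interval. Logarithms are natural. Norms are Euclidean for vectors and spectral for matrices. The projector onto a subspace $R$ is $\mathbf P_R$, and $R\ominus R'=R\cap R'^\perp$. The letters $c,C$ denote positive constants that may change from line to line. "W.h.p." means with probability $1-o(1)$.

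## II. System Model: Doubly Sparse LTV Channels with Embedded Pilots

### A. On-grid doubly sparse channels

Let $\Gamma=[0..L-1]\times[-Q..Q]$ be the delay-Doppler grid. The frame length $N$ is even and satisfies $N\ge6|\Gamma|$. For integers $l,q$, define the unitary matrix $\mathbf U_{l,q}$ by
$$(\mathbf U_{l,q}\mathbf v)_t=\mathsf e(qt/N)\,v_{t-l},\qquad t\in\mathbb Z_N .$$
After prefix removal, the channel acts as $\sum_{\gamma\in\Gamma}\alpha_\gamma\mathbf U_\gamma$.

**Definition 1** (Double sparsity, [1]). The support of $\boldsymbol\alpha$ is $S=\{(l,q):I_lI_q^{(l)}=1\}$, where $I_l\sim\mathrm{Bernoulli}(p_{\rm d})$ and $I_q^{(l)}\sim\mathrm{Bernoulli}(p_{\rm D})$. In a *Type-2* channel, all these variables are independent. In a *Type-1* channel, $I_q^{(l)}=I_q^{(0)}$ for all $l$, and the variables $I_l$, $I_q^{(0)}$ are independent.

Put $s_{\rm d}=p_{\rm d}L$, $s_{\rm D}=p_{\rm D}(2Q+1)$, $s=s_{\rm d}s_{\rm D}$ and $p=p_{\rm d}p_{\rm D}$. Following [1, Remark 1], asymptotic statements refer to $K\to\infty$ with
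$$L\asymp Q\asymp K,\qquad N\asymp K^2,\qquad s_{\rm d}\asymp K^{\kappa_{\rm d}},\qquad s_{\rm D}\asymp K^{\kappa_{\rm D}},\tag{1}$$
for fixed $\kappa_{\rm d},\kappa_{\rm D}\in(0,1)$. We set $\kappa=\kappa_{\rm d}+\kappa_{\rm D}$. Constants may depend on the exponents and the implied constants in (1). For both types, Chebyshev's inequality gives $s/2\le|S|\le2s$ w.h.p.

### B. Pilots and overhead

**Definition 2** (Pilot scheme). A scheme consists of a unit-norm pilot $\mathbf g\in\mathbb C^N$ and a data subspace $\mathcal V$ such that $\mathbf U_\gamma\mathcal V\perp\mathbf U_{\gamma'}\mathbf g$ for all $\gamma,\gamma'\in\Gamma$. Its overhead is $\mathrm{OH}=N-\dim\mathcal V$.

"All waveforms" refers to this class, in which pilot and data remain exactly orthogonal at the receiver. Counting the prefix would add $L-1$ and change none of the orders below.

Let $\mathbf M$ have columns $\mathbf U_\gamma\mathbf g$, $\gamma\in\Gamma$, and let $\mathbf G=\mathbf M^{\rm H}\mathbf M$. Projecting the received frame onto the range of $\mathbf M$ removes the data and leaves
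$$\mathbf y=\mathbf M\boldsymbol\alpha+\mathbf w .$$

AFDM with rate $P\in[1..2Q+1]$, that is $|c_1|=P/2N$, uses the orthonormal basis
$$(\boldsymbol\phi^P_m)_t=N^{-1/2}\,\mathsf e\big((mt-Pt^2/2)/N\big),\qquad m\in\mathbb Z_N .$$
Substitution gives
$$\mathbf U_{l,q}\boldsymbol\phi^P_m=\mathsf e\big(-(Pl^2/2+ml)/N\big)\,\boldsymbol\phi^P_{m+q+Pl}.\tag{2}$$
The sets $\{(l,q)\in\Gamma:q+Pl=d\}$ are called *lines* of rate $P$. Their number and their largest size are
$$W=(L-1)P+2Q+1,\qquad n=\min\{L,\lceil(2Q+1)/P\rceil\}.$$
Since $n\le L$ and $nP\le2(2Q+1)$,
$$nW\le3|\Gamma|\le N/2.\tag{3}$$

A scheme is *single-rate* if $\mathcal V$ is spanned by some of the $\boldsymbol\phi^P_m$, for one $P$. Its number of pilots $N_{\rm p}$ is the number of nonzero coefficients in $\mathbf g=\sum_mx_m\boldsymbol\phi^P_m$. By (2), any such $\mathbf g$ can be guarded with $\mathrm{OH}\le(2W-1)N_{\rm p}$.

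### C. Recovery criterion and relation to hierarchical sparsity

**Definition 3** (Stability). A scheme is $\tau$-stable on a family $\mathcal F$ of subsets of $\Gamma$ if some estimator satisfies
$$\|\hat{\boldsymbol\alpha}(\mathbf M\boldsymbol\alpha+\mathbf w)-\boldsymbol\alpha\|\le\tau\|\mathbf w\|$$
for every $\mathbf w$ and every $\boldsymbol\alpha$ supported in a member of $\mathcal F$. We then say that it is $\tau$-stable with probability $\mathbb P(S\in\mathcal F)$.

This is the conclusion of [1, Corollary 1] in the limit of many iterations. It is derived there from the HiRIP constant $\delta_{s_{\rm d},s_{\rm D}}$. This constant is the least $\delta$ such that $|\|\mathbf M\mathbf z\|^2-\|\mathbf z\|^2|\le\delta\|\mathbf z\|^2$ whenever $\mathbf z$ has at most $s_{\rm d}$ active delays with at most $s_{\rm D}$ entries each.

**Remark 1.** By (2), any $N_{\rm p}+1$ columns on one line are linearly dependent, and they have distinct delays. Hence $\delta_{s_{\rm d},s_{\rm D}}\ge1$ whenever $N_{\rm p}+1\le\min(s_{\rm d},n)$, so [1, Theorem 2] fails as literally stated. Its proof concerns vectors with logarithmically many entries per line, a class containing the random channel w.h.p. Our comparisons are with that reading.

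## III. Estimation of Doubly Sparse LTV Channels with Chirp Pilots

### A. Recovery on incoherent supports

**Definition 4.** A set $S\subseteq\Gamma$ is *$\delta$-incoherent* if its indicator belongs to the polytope
$$\Omega_\delta=\Big\{\boldsymbol\omega\in[0,1]^\Gamma:\ \sum_{\gamma'\ne\gamma}|G_{\gamma\gamma'}|\,\omega_{\gamma'}\le\delta\ \text{ for all }\gamma\in\Gamma\Big\}.$$

This is cumulative coherence [10] evaluated on one support, as in the cluster coherence of [11]. The estimator below follows model-based iterative thresholding [13], [14], with support selection replaced by a linear program.

**Algorithm 1** (Fractional thresholding). Start from $\hat{\boldsymbol\alpha}^{(0)}=\mathbf 0$ and repeat:

1. Set $\mathbf u=\hat{\boldsymbol\alpha}^{(i)}+\mathbf M^{\rm H}(\mathbf y-\mathbf M\hat{\boldsymbol\alpha}^{(i)})$.
2. Find $\boldsymbol\omega\in\Omega_\delta$ maximizing $\sum_\gamma\omega_\gamma|u_\gamma|^2$.
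3. Set $\hat\alpha^{(i+1)}_\gamma=\omega_\gamma u_\gamma$ for all $\gamma$.

**Lemma 1.** (i) If $\mathbf z$ is supported in a union of $j$ $\delta$-incoherent sets, then $|\|\mathbf M\mathbf z\|^2-\|\mathbf z\|^2|\le j\delta\|\mathbf z\|^2$.

(ii) If $\boldsymbol\alpha$ is supported in a $\delta$-incoherent set and $\delta<1/3$, then
$$\|\hat{\boldsymbol\alpha}^{(i)}-\boldsymbol\alpha\|\le(3\delta)^i\|\boldsymbol\alpha\|+\frac{3\sqrt{1+\delta}}{1-3\delta}\|\mathbf w\|.$$
In particular, every scheme is $7$-stable on its $\frac16$-incoherent sets.

*Proof.* See Appendix A. ∎

### B. Theoretical analysis with one or several chirp rates

**Assumption 1.** Grid points with pairwise distinct delays and pairwise distinct Doppler shifts belong to $S$ independently, each with probability $p$.

This holds for any model with these marginals and independent delay taps. It also holds for Type-1 channels, which [1, Assumption 2] excludes. Define
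$$\Lambda=2\log|\Gamma|,\qquad\lambda=np,\qquad k_P=\lambda+\frac{\Lambda}{\log(e+\Lambda/\lambda)}.$$
The quantity $k_P$ measures the number of paths on the most crowded line. Under (1), $k_P\ge c$.

**Theorem 1** (Single rate). Let Assumption 1 hold and let $\delta\in(0,1)$. Put $k=\lceil11k_P\rceil$, $B=\lceil16k/\delta\rceil$ and $J=\lceil4\Lambda/\delta\rceil$, and suppose that $B\le n$. There is a deterministic rate-$P$ pattern, computable in polynomial time, with
$$N_{\rm p}\le2BJ=O(\delta^{-2}\lceil k_P\rceil\log|\Gamma|),$$
for which $S$ is $\delta$-incoherent with probability at least $1-2/|\Gamma|$.

*Proof.* See Appendix B. ∎

Pilots of one rate all merge the same paths, namely those on a common line. Changing the rate changes the lines, and the next two theorems exploit this.

**Theorem 2** (Constantly many chirps). Consider a Type-1 or Type-2 channel with $\kappa<1$, and fix $\delta\in(0,1)$. Put $b=\lceil3/(1-\kappa)\rceil$ and $r=\lceil2b^2/\delta\rceil$. The pilot $\mathbf g\propto\sum_{P=1}^r\boldsymbol\phi^P_0$ can be guarded with $\mathrm{OH}=O(r^2K)$, and $S$ is $\delta$-incoherent w.h.p.

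*Proof.* See Appendix C. ∎

**Theorem 3** (Two rates). For a Type-2 channel with $\kappa=1$, there is a scheme with $O(\log K)$ chirps of rates $1$ and $2$ that has $\mathrm{OH}=O(K\log K)$ and is $6$-stable w.h.p.

*Proof.* See Appendix D. ∎

**Remark 2.** In Theorems 2 and 3 the data subspace is not spanned by AFDM subcarriers, so the data need a fixed linear precoder. The estimator in Theorem 3 is an exhaustive search. The other two theorems use Algorithm 1.

## IV. Lower Bounds and Optimal Overhead

### A. Random supports

**Theorem 4** (Lower bounds). Consider a Type-2 channel and fix $\tau\ge1$ and $\eta\in(0,1)$. Let a scheme be $\tau$-stable with probability at least $1/2$. For large $K$:

(i) $\mathrm{OH}\ge c\,(K+s\log K)$.

(ii) If the scheme is single-rate with $P\le K^{1-\eta}$, then $N_{\rm p}\ge c\,k_P\log K$ and $\mathrm{OH}\ge c\,Wk_P\log K$.

Here $c$ may depend on $\tau$ and $\eta$.

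*Proof.* See Appendix E. ∎

Part (ii) allows arbitrary pilot values and positions, including pilots that share a guard. For fixed $\delta$, the pilot count of Theorem 1 is therefore optimal at each of these rates.

**Theorem 5** (Optimal overhead). Consider a Type-2 channel and fix $\tau\ge7$. The least overhead of a scheme that is $\tau$-stable with probability at least $1/2$ is
$$\Theta(K+s_{\rm d}s_{\rm D}\log K).$$
Among single-rate schemes, it is
$$\begin{cases}\Theta(K\log K),&\kappa<1,\\ \Theta(K\log^2K/\log\log K),&\kappa=1,\\ \Theta(s_{\rm d}s_{\rm D}\log K),&\kappa>1.\end{cases}$$
All these orders are attained with probability $1-o(1)$.

*Proof.* For $P=1$ we have $W\asymp n\asymp K$ and $\lambda\asymp K^{\kappa-1}$. Thus $k_1$ has order $1$, $\log K/\log\log K$ and $s/K$ in the three cases. Theorem 1 with $\delta=1/6$ and Lemma 1 give the single-rate upper bounds. Theorems 2 and 3 give the remaining upper bounds, and Theorem 4(i) gives the general lower bound.

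It remains to bound single-rate schemes from below when $\kappa\le1$. If $P>\sqrt K$, then $\mathrm{OH}\ge W\ge cK^{3/2}$ by (2). Otherwise Theorem 4(ii) applies with $W\asymp PK$. For $\kappa<1$, use $k_P\ge c$. For $\kappa=1$ we have $\lambda\asymp1/P$, so
$$Pk_P\ge\frac{cP\log K}{\log(P\log K)}\ge\frac{c\log K}{\log\log K}.\qquad∎$$

### B. Worst-case hierarchical supports

The failure noted in Remark 1 cannot be repaired by changing the waveform.

**Theorem 6** (Cost of the HiRIP). There is an absolute constant $\beta>0$ with the following property. For fixed $\delta<1$ and large $K$, every scheme with $\delta_{s_{\rm d},s_{\rm D}}\le\delta$ satisfies
$$\mathrm{OH}\ge c\,\frac{K\min\{s_{\rm d},s_{\rm D},K^\beta\}}{\log K}.$$

*Proof.* See Appendix F. ∎

**Remark 3.** For $\kappa\le1$, worst-case supports thus cost a power of $K$ more than random ones. The single-carrier scheme of [1, Theorem 1] has the HiRIP with overhead $Ks_{\rm D}(\log K)^{O(1)}$. Theorem 6 matches this up to logarithms when $s_{\rm D}\le\min(s_{\rm d},K^\beta)$.

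## V. Conclusions

Stable estimation of a Type-2 doubly sparse channel from interference-free pilots costs $\Theta(K+s\log K)$ dimensions per frame. Single-rate AFDM reaches this order exactly when $\kappa>1$, and boundedly many rates reach it otherwise. The results concern the on-grid model, and the constants are not tuned to practical frame sizes. An efficient estimator at the optimal overhead for $\kappa=1$ remains open.

## Appendix A: Proof of Lemma 1

The matrix $\mathbf G$ has unit diagonal, so (i) follows from Gershgorin's theorem.

For (ii), put $\mathbf E=\mathbf I-\mathbf G$ and $\mathbf D_\omega=\mathrm{diag}(\sqrt{\omega_\gamma})$. For $\boldsymbol\omega,\boldsymbol\omega'\in\Omega_\delta$, Cauchy–Schwarz gives
$$|\mathbf a^{\rm H}\mathbf D_\omega\mathbf E\mathbf D_{\omega'}\mathbf b|^2\le\Big(\sum_{\gamma,\gamma'}|E_{\gamma\gamma'}||a_\gamma|^2\omega'_{\gamma'}\Big)\Big(\sum_{\gamma,\gamma'}|E_{\gamma\gamma'}|\omega_\gamma|b_{\gamma'}|^2\Big)\le\delta^2\|\mathbf a\|^2\|\mathbf b\|^2 .$$
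Hence
$$\|\mathbf D_\omega\mathbf E\mathbf D_{\omega'}\|\le\delta,\qquad\|\mathbf M\mathbf D_\omega\|^2\le1+\delta.\tag{4}$$

Let $S$ be the incoherent set and $\mathbf D_S$ its coordinate projector. At iteration $i$, define
$$\boldsymbol\xi=\mathbf u-\boldsymbol\alpha=\mathbf E(\hat{\boldsymbol\alpha}^{(i)}-\boldsymbol\alpha)+\mathbf M^{\rm H}\mathbf w,\qquad b_{i+1}=3\max_{\boldsymbol\omega'\in\Omega_\delta}\|\mathbf D_{\omega'}\boldsymbol\xi\|.$$
The new error is
$$\hat{\boldsymbol\alpha}^{(i+1)}-\boldsymbol\alpha=\mathbf D_\omega\mathbf v_1+\mathbf D_S\mathbf v_2,\tag{5}$$
where $\mathbf v_1=(\mathbf I-\mathbf D_S)\mathbf D_\omega\boldsymbol\xi$ and $\mathbf v_2=\mathbf D_S\boldsymbol\xi-\mathbf D_S(\mathbf I-\mathbf D_\omega^2)\mathbf u$.

The indicator of $S$ is feasible in step 2, so
$$\sum_{\gamma\in S}(1-\omega_\gamma)|u_\gamma|^2\le\sum_{\gamma\notin S}\omega_\gamma|u_\gamma|^2=\|\mathbf v_1\|^2 .$$
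Therefore $\|\mathbf v_2\|\le\|\mathbf D_S\boldsymbol\xi\|+\|\mathbf v_1\|$, and $\|\mathbf v_1\|+\|\mathbf v_2\|\le b_{i+1}$. The initial error also has the form (5), with bound $b_0=\|\boldsymbol\alpha\|$.

Inserting the decomposition of the previous error into $\boldsymbol\xi$ and using (4) gives
$$b_{i+1}\le3\delta b_i+3\sqrt{1+\delta}\,\|\mathbf w\|.$$
Since $\|\hat{\boldsymbol\alpha}^{(i)}-\boldsymbol\alpha\|\le b_i$, the bound follows. For $\delta=1/6$, any limit point of the iterates has error at most $7\|\mathbf w\|$. ∎

## Appendix B: Proof of Theorem 1

The pattern uses the dilated filters of sparse Fourier algorithms [15]. As in [16], the dilations are chosen with a pessimistic estimator.

*Construction.* Take a prime $\nu\in[n,2n]$. On $\mathbb Z_\nu$, let
$$F(u)=\Big|\frac1B\sum_{b=0}^{B-1}\mathsf e(bu/\nu)\Big|^2=\sum_{|b|<B}\frac{B-|b|}{B^2}\,\mathsf e(bu/\nu).$$
This function takes values in $[0,1]$ and has mean $1/B$. For $l\ne0$, the average of $e^{F(\sigma l)}$ over $\sigma\in\mathbb Z_\nu$ is thus at most $1+2/B$.

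Choose $\sigma_1,\dots,\sigma_J$ in turn, with $\sigma_j$ minimizing $\sum_{l\ne0}\exp\sum_{i\le j}F(\sigma_il)$. Then $\mu(l)=J^{-1}\sum_jF(\sigma_jl)$ satisfies
$$\frac1{\nu-1}\sum_{l\ne0}e^{J\mu(l)}\le e^{2J/B}.\tag{6}$$
Write $\mu(l)=\sum_{u=0}^{\nu-1}\rho_u\mathsf e(ul/\nu)$. The $\rho_u$ are nonnegative and sum to one, and at most $2BJ$ of them are nonzero. Place a pilot of value $\sqrt{\rho_u}$ at index $m_u=\lfloor uN/\nu\rfloor$.

*Gram matrix.* By (3), these indices are cyclically at least $W$ apart. By (2), columns on different lines are orthogonal, and on a common line
$$|G_{\gamma\gamma'}|=\Big|\sum_u\rho_u\,\mathsf e\big(m_u(l'-l)/N\big)\Big|\le\mu(l'-l)+\frac{2\pi n}N\le\mu(l'-l)+\frac\pi W.\tag{7}$$

*Probability bound.* Fix $\gamma=(l,q)$. The other points of its line give distinct nonzero residues $l'-l$ modulo $\nu$. Enlarge the set of residues coming from $S$ to a set $T$ that contains each nonzero residue independently with probability $p$.

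With $x=\Lambda/\lambda$, we have $1+x/\log(e+x)\ge\frac12\sqrt{e+x}$. Hence $k\ge2e\lambda\sqrt{e+x}$ and
$$\mathbb P(|T|>k)\le(2e\lambda/k)^k\le(e+x)^{-k/2}\le e^{-\Lambda}.$$

Given its size, $T$ is uniform. Put $Z=\sum_{u\in T}\mu(u)$. For $j\le k$, Maclaurin's inequality and (6) give
$$\mathbb E\big[e^{JZ}\,\big|\,|T|=j\big]\le e^{2Jk/B}\le e^{J\delta/8}.$$
Thus $\mathbb P(Z>\delta/2,\ |T|\le k)\le e^{-3J\delta/8}\le e^{-\Lambda}$.

Outside these two events, (7) and $B\le n\le W$ give
$$\sum_{\gamma'\in S\setminus\{\gamma\}}|G_{\gamma\gamma'}|\le\frac\delta2+\frac{\pi k}B\le\delta .$$
A union bound over $\gamma$ gives failure probability at most $2|\Gamma|e^{-\Lambda}=2/|\Gamma|$. ∎

## Appendix C: Proof of Theorem 2

Let $W_P$ be the value of $W$ at rate $P$. Take $\mathcal V$ to be the orthogonal complement of $\{\boldsymbol\phi^P_m:P\le r,\ |m|<W_P\}$. By (2), this defines a scheme with $\mathrm{OH}\le2\sum_PW_P=O(r^2K)$.

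For integers $a\ne0$ and $m$, expanding the square gives
$$\Big|\sum_{t\in\mathbb Z_N}\mathsf e\big((at^2/2+mt)/N\big)\Big|^2\le\sum_{u\in\mathbb Z_N}\Big|\sum_{t\in\mathbb Z_N}\mathsf e(aut/N)\Big|=N\gcd(a,N).\tag{8}$$
Chirps of different rates up to $r$ therefore have inner products $O(1/K)$. In particular, $\|\sum_P\boldsymbol\phi_0^P\|^2=r+O(1/K)$.

Let $\mathcal A_\gamma$ be the union of the lines of rates $1,\dots,r$ through $\gamma$, with $\gamma$ removed. Two distinct points share a line for at most one rate. Hence
$$\sum_{\gamma'\in S\setminus\{\gamma\}}|G_{\gamma\gamma'}|\le\frac{|S\cap\mathcal A_\gamma|}r+O\Big(\frac{|S|}K\Big).\tag{9}$$
The last term is $o(1)$ w.h.p., since $\kappa<1$.

View grid points as edges of a bipartite graph between delays and Doppler shifts. By König's theorem, any set of more than $(b-1)^2$ points contains $b$ points that share a delay, or share a Doppler shift, or have all delays and all Doppler shifts distinct.

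The set $\mathcal A_\gamma$ has at most $r$ points per delay and per Doppler shift. For both channel types, the expected numbers of these three configurations in $S\cap\mathcal A_\gamma$ are at most
$$r^bs_{\rm d}p_{\rm D}^b,\qquad r^bs_{\rm D}p_{\rm d}^b,\qquad(rs_{\rm d}p_{\rm D})^b .$$
We have $s_{\rm d},s_{\rm D}\ge1$ and $s_{\rm d}p_{\rm D}\asymp s_{\rm D}p_{\rm d}\asymp K^{\kappa-1}$, so each of these is $O(K^{-3})$. Thus, w.h.p., $|S\cap\mathcal A_\gamma|\le b^2$ for all $\gamma$. The right side of (9) is then at most $\delta/2+o(1)$. ∎

## Appendix D: Proof of Theorem 3

A line may carry unboundedly many paths. We assign each path to one of its two lines so that no line receives many, and test the path against the pilots of that rate.

*Step 1: assignment.* Form the graph whose vertices are the $O(K)$ lines of rates $1$ and $2$ and whose edges are the points of $S$. We claim that, for a constant $D$, w.h.p. every set of $v$ vertices spans at most $Dv$ edges. It suffices to treat connected sets.

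Condition on the active delays, of which there are at most $2s_{\rm d}$ w.h.p. The edges are then kept independently, with probability $p_{\rm D}$, from a simple graph of degree at most $\Delta=2s_{\rm d}$. Since $\kappa=1$, we have $\Delta p_{\rm D}\le C_0$ for a constant $C_0\ge1$.

In a graph of degree at most $\Delta$, a vertex lies in at most $(e\Delta)^{v-1}$ trees on $v$ vertices [18]. A connected counterexample consists of a tree and at least $(D-1)v$ further edges on its vertices. The number of further edges is binomial with mean at most $v\min(C_0,vp_{\rm D})$. The failure probability is thus at most
$$O(K)\sum_{v\ge2}(eC_0)^v\Big(\frac{e\min(C_0,vp_{\rm D})}{D-1}\Big)^{(D-1)v}.$$
For large $D$, the terms with $v\le\log K$ are at most $K^{-2v}$, because $vp_{\rm D}\le K^{-c}$. The other terms are at most $e^{-2v}$. The bound is $o(1)$, which proves the claim. By Hall's theorem, w.h.p.:

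**(a)** Each point of $S$ can be assigned to one of its two lines, with at most $D$ points per line.

*Step 2: pilots.* Put $\varepsilon=1/(256D)$ and $m=\lceil24\varepsilon^{-1}\log K\rceil$. Draw $m$ indices $a$ independently and uniformly from $\mathbb Z_N$, and let $\mu(l)=m^{-1}\sum_a\mathsf e(al/N)$.

For $0<|l|<L$, Hoeffding's inequality gives $\mathbb P(|\mu(l)|>x)\le4e^{-mx^2/4}$, so $\mathbb Ee^{m|\mu(l)|^2/8}\le5$. The indices are cyclically $K^{3/2}$ apart w.h.p. We can therefore fix indices with this separation and with
$$\sum_{0<|l|<L}e^{m|\mu(l)|^2/8}\le20L .$$

For $P=1,2$, let $\mathbf g_P=m^{-1/2}\sum_a\boldsymbol\phi^P_a$, with measurement matrix $\mathbf M_P$ and Gram matrix $\mathbf G_P$. Use $\mathbf g\propto\mathbf g_1+\mathbf g_2$. Guarding each chirp as in Appendix C costs $O(K\log K)$ in total. By (8), $\|\mathbf g_1+\mathbf g_2\|^2=2+o(1)$.

The entries of $\mathbf G_P$ vanish between different lines of rate $P$ and have modulus $|\mu(l-l')|$ within a line. By independence along lines, the sum in (b) below, multiplied by $m/8$, has exponential moment at most $e^{20pL}=O(1)$. The sum thus exceeds $\varepsilon$ with probability $O(K^{-3})$. Hence, w.h.p.:

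**(b)** $\sum_{\gamma'\in S\setminus\{\gamma\}}|(\mathbf G_P)_{\gamma\gamma'}|^2\le\varepsilon$ for all $\gamma\in\Gamma$ and $P=1,2$.

*Step 3: interference between the rates.* Let $\boldsymbol\Psi$ have a row for each pair $(a,b)$ of pilot indices, with entries
$$\Psi_{ab,(l,q)}=\mathsf e\big(-((2a-b)l+(a-b)q)/N\big).$$
Write $\boldsymbol\Psi_T$ for its columns in $T$. Completing the square gives $(\boldsymbol\phi^2_b)^{\rm H}\boldsymbol\phi^1_a=\zeta\,\mathsf e(-(a-b)^2/2N)$ for all integers $a,b$, where $|\zeta|\le N^{-1/2}$ by (8). With $d=q+l$ and $d'=q'+2l'$, equation (2) then gives
$$(\mathbf M_2^{\rm H}\mathbf M_1)_{\gamma'\gamma}=\frac\zeta m\,\theta'_{\gamma'}\theta_\gamma\,\mathsf e(dd'/N)\,(\boldsymbol\Psi^{\rm H}\boldsymbol\Theta\boldsymbol\Psi)_{\gamma'\gamma}.$$
Here $|\theta_\gamma|=|\theta'_{\gamma'}|=1$ and $\boldsymbol\Theta$ is diagonal and unitary.

By the exponential series, entrywise multiplication by $\mathsf e(dd'/N)$ increases spectral norms by a factor at most $\exp(2\pi\max|d|\max|d'|/N)=O(1)$. So, for every $T\subseteq\Gamma$,
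$$\|(\mathbf M_2^{\rm H}\mathbf M_1)_{T,T}\|\le C\|\boldsymbol\Psi_T\|^2/(mK).\tag{10}$$

The diagonal entries of $\boldsymbol\Psi_S\boldsymbol\Psi_S^{\rm H}$ equal $|S|$. An off-diagonal entry has the form $\sum_{(l,q)\in S}\mathsf e(-(ul+vq)/N)$, where $u-v=a-a'$ and $u-2v=b-b'$. By separation, $u$ or $v$ lies at distance at least $K^{3/2}/3$ from $N\mathbb Z$. Summing a geometric series shows that the entry has mean $O(pK^{3/2})=O(K^{1/2})$. The delay taps are independent, so its variance is $O(s_{\rm d}s_{\rm D}^2)=O(K^{2-\kappa_{\rm d}})$. By Chebyshev's inequality, all off-diagonal entries have modulus at most $K/m^2$ w.h.p. Hence, w.h.p.:

**(c)** $\|\boldsymbol\Psi_S\|^2\le2s+K$.

*Step 4: stability.* Let $\mathcal F$ consist of the sets satisfying (a)–(c), and let $T$ be a union of two of them. By (a), there is a partition $T=T_1\cup T_2$ in which $T_P$ has at most $2D$ points on each line of rate $P$. For every $\mathbf z$ supported in $T$, property (b) and Cauchy–Schwarz on each line give
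$$\|((\mathbf G_P-\mathbf I)\mathbf z)|_{T_P}\|^2\le2D\cdot2\varepsilon\|\mathbf z\|^2=\|\mathbf z\|^2/64.\tag{11}$$

Let $\mathbf z_P=\mathbf z|_{T_P}$ and $\mathbf v=\mathbf M_1\mathbf z_1+\mathbf M_2\mathbf z_2$. Applying (11) to $\mathbf z_P$ gives $\|\mathbf M_P\mathbf z_P\|^2\le\frac98\|\mathbf z_P\|^2$, so $\|\mathbf v\|\le\frac32\|\mathbf z\|$. By (10), (11) and (c),
$$|\mathbf v^{\rm H}(\mathbf M_1+\mathbf M_2)\mathbf z|\ge\big(\tfrac34-O(1/m)\big)\|\mathbf z\|^2 .$$
After normalizing the pilot, $\|\mathbf M\mathbf z\|\ge(2^{-3/2}-o(1))\|\mathbf z\|\ge\|\mathbf z\|/3$.

Let $\hat{\boldsymbol\alpha}$ minimize the residual among vectors supported in a member of $\mathcal F$. Then $\|\mathbf M(\hat{\boldsymbol\alpha}-\boldsymbol\alpha)\|\le2\|\mathbf w\|$, so $\|\hat{\boldsymbol\alpha}-\boldsymbol\alpha\|\le6\|\mathbf w\|$. ∎

## Appendix E: Proof of Theorem 4

Let the scheme be $\tau$-stable on $\mathcal F$, with $\mathbb P(S\in\mathcal F)\ge1/2$. Call a set *covered* if it lies in a member of $\mathcal F$. A *$k$-packing* is a family of covered $k$-sets whose pairwise intersections have at most $k/2$ points. We use a volume argument of the kind in [17].

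**Lemma 2.** Suppose all columns indexed by the sets of a $k$-packing lie within distance $1/(8\tau)$ of a subspace $R$. Then the packing has at most $(1+6\tau)^{2\dim R}$ members.

*Proof.* For each member $T$, let $\mathbf z_T$ have entries $\pm k^{-1/2}$ on $T$. Averaging over signs shows that they can be chosen with
$$\|\mathbf P_R\mathbf M\mathbf z_T\|^2+(8\tau)^2\|(\mathbf I-\mathbf P_R)\mathbf M\mathbf z_T\|^2\le2 .$$
Distinct members satisfy $\|\mathbf z_T-\mathbf z_{T'}\|\ge1$. The estimator maps $\mathbf M\mathbf z_{T'}$ to $\mathbf z_{T'}$. Regarding this input as a noisy measurement of $\mathbf z_T$ gives $\|\mathbf M(\mathbf z_T-\mathbf z_{T'})\|\ge1/\tau$.

The vectors $\mathbf P_R\mathbf M\mathbf z_T$ are therefore $1/(2\tau)$-separated in a ball of radius $\sqrt2$ and real dimension $2\dim R$. Comparing volumes proves the lemma. ∎

*Part (i).* Put $K_0=\min(L-1,Q)$ and
$$R_j=\mathrm{span}\{\mathbf U_{l,q}\mathbf g:|l|,|q|\le j\}.$$
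For $j\le K_0$, Definition 2 gives $R_j\perp\mathcal V$, so $\dim R_j\le\mathrm{OH}$. If $R_{j+1}=R_j$, then $R_j$ is invariant under all $\mathbf U_{l,q}$. These matrices span $\mathbb C^{N\times N}$, so $R_j=\mathbb C^N$. Otherwise the dimensions increase strictly. In both cases $\mathrm{OH}\ge K_0$.

Now let $k=\lceil s/2\rceil$. The event $\{S\in\mathcal F,\ |S|\ge k\}$ has probability at least $1/3$. For a fixed $k$-set $T$, we have $\mathbb P(|S\cap T|\ge k/2)\le2^kp_{\rm D}^{k/2}$. A $k$-packing with fewer than $\frac13(4p_{\rm D})^{-k/2}$ members can thus be enlarged by a subset of some realization of $S$.

So there is a packing of size $\exp(cs\log K)$. Apply Lemma 2 to the range of $\mathbf M$, which is orthogonal to $\mathcal V$. This gives $\mathrm{OH}\ge cs\log K$.

*Part (ii): dimension of a line.* Cover the pilot indices in $[0..N-1]$ greedily by $J$ disjoint intervals $[m_j..m_j+W-1]$, each starting at a pilot. Then $N_{\rm p}\ge J$. By (2), these intervals shifted by $-Q$ carry no data. Only the last one can overlap another modulo $N$, so $\mathrm{OH}\ge JW/2$.

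On the line $q+Pl=d$, with least delay $l_0$, the column of $(l,q)$ is a unimodular multiple of
$$\sum_mx_m\,\mathsf e(-ml_0/N)\,\mathsf e\big(-m(l-l_0)/N\big)\,\boldsymbol\phi^P_{m+d}.$$
On interval $j$, expand $\mathsf e(-(m-m_j)(l-l_0)/N)$ to $r$ terms in powers of $m-m_j$. By (3), the remainder is at most $\pi^r/r!$. This is below $1/(8\tau)$ for a constant $r=r(\tau)$.

All columns of the line thus lie within $1/(8\tau)$ of one subspace of dimension at most $rJ$. By Lemma 2, it suffices to find a packing of size $\exp(ck_P\log K)$ on one line. Note that $n\ge cK^\eta$. Let $C_1$ be a large constant.

*Case $k_P\le C_1$.* Let $X$ be the set of covered points. Then $p|X|=\mathbb E|S\cap X|\ge(\frac12-o(1))s/2$, so $|X|\ge|\Gamma|/5$. By (3), some line contains at least $n/15$ covered points. They form a $1$-packing of the required size.

*Case $k_P>C_1$.* Here $\lambda\ge K^{-(1-\kappa_{\rm D})/2}$, since otherwise $k_P$ is bounded by a constant that we may take below $C_1$. Hence $np_{\rm d}=\lambda/p_{\rm D}\ge K^c$.

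Call a line *long* if it has at least $n/6$ points. By (3), at least $W/6$ lines are long. By Chernoff's bound, w.h.p. each long line meets at least $np_{\rm d}/12$ active delays. Given such delays, the numbers of paths on the long lines are independent binomials with means at least $\lambda/12$. Each of them reaches $k$ with probability at least $K^{-1/2}$, for the following $k\asymp k_P$.

- If $\lambda\ge\Lambda$, take $k=\lfloor\lambda/24\rfloor$ and use Chebyshev's inequality.
- If $x=\Lambda/\lambda>1$, take $k=\lfloor\Lambda/(50\log(e+x))\rfloor$. Split the trials into $k$ nearly equal groups. Each group contains a success with probability at least $\frac12\min(1,\lambda/24k)\ge1/(48x)$. All groups do so with probability at least $(48x)^{-k}\ge e^{-\Lambda/10}\ge K^{-1/2}$.

Thus some long line carries $k$ paths w.h.p. It follows that a fixed long line $\mathcal D$ satisfies
$$\mathbb P(S\in\mathcal F,\ |S\cap\mathcal D|\ge k)\ge1/(3W).$$
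Unconditionally, the indicators on $\mathcal D$ are i.i.d. So, given $|S\cap\mathcal D|\ge k$, a uniform $k$-subset of $S\cap\mathcal D$ is a uniform $k$-subset of $\mathcal D$. At least a fraction $1/(3W)$ of these subsets is therefore covered.

We have $k/n\le p+\Lambda/n\le K^{-c}$. A given $k$-set shares $k/2$ or more points with at most a fraction $2^k(6k/n)^{k/2}\le K^{-c'k}$ of the subsets, where $c'$ does not depend on $C_1$. Greedy selection gives a packing of size $K^{c'k}/(3W)$. For $C_1$ large enough, this is at least $K^{c'k/2}$. ∎

## Appendix F: Proof of Theorem 6

We construct a channel on a small square of the grid that nearly annihilates the pilot. The dimension count in Step 1 is modeled on the classical ones behind Bernstein's inequality for Weyl algebras and the Burchnall–Chaundy theorem.

Keep $R_j$ and $K_0$ from Appendix E, and recall that every scheme has $\mathrm{OH}\ge K_0$. Put
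$$h=\lfloor4\,\mathrm{OH}/K_0\rfloor+1\le5\,\mathrm{OH}/K_0,\qquad t=\lceil\log_2N\rceil+3 .$$
It suffices to rule out $ht\le\min(s_{\rm d},s_{\rm D},K^\beta)$, so assume this inequality. Write $X\lessapprox Y$ when $X\le C(ht)^aY$ for an absolute exponent $a$.

For smooth $f$ on $\mathbb R^2/\mathbb Z^2$, define $\mathrm{Op}(f)=\sum_{l,q}\hat f(l,q)\mathbf U_{l,q}$. We have $\mathbf U_{l,q}\mathbf U_{l',q'}=\mathsf e(-lq'/N)\mathbf U_{l+l',q+q'}$. Cauchy–Schwarz and Parseval give $\sum(1+|l|+|q|)|\hat f(l,q)|\le C\|f\|_{C^3}$. Hence
$$\|\mathrm{Op}(f)\|\le C\|f\|_{C^3},\qquad\|\mathrm{Op}(f_1f_2)-\mathrm{Op}(f_1)\mathrm{Op}(f_2)\|\le\frac CN\|f_1\|_{C^3}\|f_2\|_{C^3}.\tag{12}$$

*Step 1: a thin layer.* By pigeonhole, some $j\in[h..K_0-h]$ satisfies
$$\dim(R_{j+h}\ominus R_{j-h})\le4h\,\mathrm{OH}/K_0<h^2 .$$
Let $E=R_{j+1}\ominus R_{j-1}$. It is nonzero because $\mathrm{OH}<N$. For $0\le l,q<h$, we have $\mathbf U_{l,q}R_{j+1}\subseteq R_{j+h}$ and $\mathbf U_{l,q}^{\rm H}R_{j-h}\subseteq R_{j-1}$. So $\mathbf U_{l,q}E\subseteq R_{j+h}\ominus R_{j-h}$.

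For each $\mathbf v\in E$, the $h^2$ vectors $\mathbf U_{l,q}\mathbf v$ are therefore dependent. That is, $\mathrm{Op}(f)\mathbf v=\mathbf 0$ for some $f$ with frequencies in $[0..h-1]^2$ and $\|f\|_\infty=1$.

*Step 2: one operator for the whole layer.* Fix a smooth partition of unity $\{\chi_i\}$ on the torus, with $O(h^2)$ members, supports of diameter at most $c/h$, and $\|\chi_i\|_{C^3}\le Ch^3$. By Bernstein's derivative inequality, for small $c$ every $f$ as in Step 1 varies by at most $1/4$ on each support.

With positive probability, a standard complex Gaussian vector in $E$ has norm at most $2h$ and has a component of modulus at least $c'/h$ along a top right singular vector of every $\mathrm{Op}(\chi_i)|_E$. After normalization, this gives a unit vector $\mathbf v\in E$ with
$$\|\mathrm{Op}(\chi_i)\mathbf P_E\|\le Ch^2\|\mathrm{Op}(\chi_i)\mathbf v\|\quad\text{for all }i.\tag{13}$$
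Take $f$ for this $\mathbf v$ from Step 1, and put $\mathbf H=\mathrm{Op}(f^t)$. For each $i$ there are two cases.

- Suppose $|f|\ge1/4$ on the support of $\chi_i$. Applying (12) to $\chi_i=(\chi_i/f)f$ gives $\|\mathrm{Op}(\chi_i)\mathbf v\|\lessapprox1/N$. Then (13) and (12) give $\|\mathrm{Op}(f^t\chi_i)\mathbf P_E\|\lessapprox1/N$.
- Otherwise $|f|\le1/2$ on that support. Then $\|f^t\chi_i\|_{C^3}\le C(ht)^32^{3-t}\lessapprox1/N$, and the same bound follows from (12).

Summing over $i$ yields $\|\mathbf H\mathbf P_E\|\lessapprox1/N$.

*Step 3: from the layer to the pilot.* Let $\mathbf P=\mathbf P_{R_j}$ and $\mathbf A=\mathbf H\mathbf P$. For $\mathbf U\in\{\mathbf U_{1,0},\mathbf U_{0,1}\}$ we have $R_{j-1}\subseteq\mathbf UR_j\subseteq R_{j+1}$. So $\mathbf U\mathbf P\mathbf U^{\rm H}-\mathbf P$ has range in $E$. By (12) and Step 2, both terms in
$$\mathbf U\mathbf A\mathbf U^{\rm H}-\mathbf A=(\mathbf U\mathbf H\mathbf U^{\rm H}-\mathbf H)\mathbf U\mathbf P\mathbf U^{\rm H}+\mathbf H(\mathbf U\mathbf P\mathbf U^{\rm H}-\mathbf P)$$
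have norm $\lessapprox1/N$. Telescoping gives, for $l,q\ge0$,
$$\|\mathbf U_{l,q}\mathbf A\mathbf U_{l,q}^{\rm H}-\mathbf A\|\lessapprox(l+q)/N.\tag{14}$$

Choose a unit vector $\mathbf u$ with $\|\mathbf A\mathbf u\|=\|\mathbf A\|$. By Parseval,
$$\sum_{l,q=0}^{N-1}\|\mathbf P\mathbf U_{l,q}^{\rm H}\mathbf u\|^2=N\dim R_j\le N\,\mathrm{OH}.$$
Put $T=\lceil2\sqrt{N\,\mathrm{OH}}\rceil$, which is at most $N$. Some $(l,q)\in[0..T-1]^2$ has $\|\mathbf P\mathbf U_{l,q}^{\rm H}\mathbf u\|\le1/2$. Since $\mathbf A=\mathbf A\mathbf P$, this gives $\|\mathbf U_{l,q}\mathbf A\mathbf U_{l,q}^{\rm H}\mathbf u\|\le\|\mathbf A\|/2$. By (14),
$$\|\mathbf A\|\lessapprox T/N\lessapprox K^{-1/2}.$$

*Step 4: contradiction.* Let $\mathbf z$ be the coefficient vector of $f^t$. It is supported in $[0..ht-1]^2\subseteq\Gamma$, so it is $(s_{\rm d},s_{\rm D})$-sparse. Also $1=\|f^t\|_\infty\le ht\|\mathbf z\|$. Since $\mathbf g\in R_j$,
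$$\|\mathbf M\mathbf z\|=\|\mathbf H\mathbf g\|=\|\mathbf A\mathbf g\|\le CK^{a\beta-1/2}\|\mathbf z\|$$
for an absolute $a\ge1$. With $\beta=1/(4a)$, this contradicts $\delta_{s_{\rm d},s_{\rm D}}\le\delta$ for large $K$. ∎
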